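# When learning cannot beat the 1/N investment strategy: the critical speed of model drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug, Pichler and Wozabal (2012) showed that robust portfolios tend to the $1/N$ portfolio as a Kantorovich ambiguity set grows without bound. We study an investor who can learn from an unlimited history, in a market whose loss distribution drifts and may react to past losses. We assume that losses relative to the $1/N$ portfolio have bounded second moments in every direction and contain enough idiosyncratic noise. For every such market with $N\ge100$ assets and every convex, law invariant risk functional, a root mean square Kantorovich drift of order $N^{-1/2}$ per period can make $1/N$ exactly optimal among all strategies after $N/12$ periods. The drift does not change the risk attainable under full information. It follows that, at drifts of this order, $1/N$ exactly minimizes worst case regret over convex, rotation invariant sets of such markets.

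We then consider a Kantorovich ball of fixed radius $\kappa$ around a one-factor model with equal loadings and normal noise of volatility $\sigma$. For smooth Lipschitz risk functionals and a growing penalty on concentration, the critical drift is asymptotically $\kappa^2/(\sigma\sqrt N)$, whatever the risk functional. If the drift is mean reverting and a fraction $x<1$ of this value, optimal learning removes asymptotically the fraction $(1-x)^2$ of the worst case regret of $1/N$.

*JEL classification:* C44, D81, D83, G11

*Keywords:* Model uncertainty, naive diversification, learning, minimax regret

## 1. Introduction

The uniform investment strategy uses no data, yet strategies that do use data have difficulty outperforming it (DeMiguel et al., 2009). Pflug et al. (2012) explained this by model ambiguity. An investor who minimizes worst case risk over a Kantorovich ball approaches the $1/N$ portfolio as the radius tends to infinity.

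This explanation leaves out learning. Ambiguity about a fixed model shrinks as data accumulate, so it can justify the $1/N$ rule permanently only if it is renewed. We ask how fast the model has to change for no method of learning to improve on $1/N$.

Our answer is a worst case statement and not a recommendation. In particular, we allow the model to react to past losses, though not to the investor's decisions. Such reactions are familiar in finance. An example is the inflow of capital that lowers a fund's expected return after good performance (Berk and Green, 2004).

Three strands of earlier work are relevant. The first extends the static analysis of Pflug et al. (2012) to further risk functionals, calibrated radii and bounded supports (Wozabal, 2014; Blanchet et al., 2022; Hsieh and Gan, 2026). It does not compare $1/N$ with all learning strategies.

The second concerns changing environments. Epstein and Schneider (2007) model ambiguity that persists under learning. Besbes et al. (2015) and Sahu et al. (2026) obtain minimax rates for nonstationary stochastic optimization. Keehan et al. (2025) construct Kantorovich ambiguity sets under drift, for observations that are independent given the sequence of models. These works bound the cost of drift. We look for the drift at which the benefit of data vanishes altogether.

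The third strand is closest to our mechanism. Campbell (1991) and Pástor and Stambaugh (2009) observe that, in linear models, persistent expected returns are compatible with uncorrelated realized returns. In information theory, feedback keeps a signal independent of past channel outputs in the scheme of Schalkwijk and Kailath (1966) and in posterior matching (Shayevitz and Feder, 2011; Mesa et al., 2019). Lemma 4 and Proposition 2 below adapt these two ideas.

We prove three theorems. The first two concern *regular* markets with $N\ge100$ assets. These are defined in Section 2 by a second moment bound and an idiosyncratic noise condition, and need not be normal, symmetric or continuous.

1. Start from any regular market, known exactly to the investor, and any convex, law invariant risk functional. There is a sequence of rotated copies of this market, with steps of order $N^{-1/2}$, in which no strategy beats $1/N$ after $N/12$ periods (Theorem 1). Per asset, the change is of order $1/N$ per period.
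2. For every convex, rotation invariant ambiguity set of regular markets, $1/N$ exactly minimizes worst case regret once the permitted drift exceeds a multiple of $N^{-1/2}$ (Theorem 2). The set may be arbitrarily small.
3. Take a Kantorovich ball around a one-factor model with equal loadings and normal noise, a smooth Lipschitz risk functional and a growing penalty on concentration. We find the critical drift as $N\to\infty$, including its constant. For mean reverting drift we find the limiting minimax regret at every speed (Theorem 3). The Markowitz functional is covered, and so is the Conditional Value-at-Risk if the factor has no atoms.

To our knowledge these results are new. The main tool is a slowly moving random rotation that hides a given direction forever, even from an observer who also sees the unrotated data. Its analysis conditions a random matrix on adaptively chosen queries, a technique we borrow from Bolthausen (2014).

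Section 2 sets up the problem. Section 3 proves the exact optimality results, and Section 4 determines the critical drift. Section 5 concludes.

## 2. Investing under drifting ambiguity

There are $N$ assets with square integrable losses $X\in\mathbb R^N$. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_F$ for the orthogonal projection onto a subspace $F$, $w^u=\mathbb 1/N$ and $H=\mathbb 1^\perp$. Every loss vector splits as
$$X=y\mathbb 1+\xi,\qquad y=\langle w^u,X\rangle,\quad \xi\in H,\qquad \|X\|^2=Ny^2+\|\xi\|^2 .$$
A portfolio is a vector $w=w^u+h$ with $h\in H$, and its loss is $y+\langle h,\xi\rangle$.

A *model* is a law $Q$ of $X$. Throughout, $\mathcal R:L^2\to\mathbb R$ is a convex, law invariant risk functional. The investor's objective and regret are
$$\Phi(w,Q)=\mathcal R(\langle w,X^Q\rangle)+\lambda\|w\|^2,\qquad \operatorname{reg}(w,Q)=\Phi(w,Q)-\inf_v\Phi(v,Q),$$
where $X^Q$ has law $Q$ and $v$ ranges over portfolios. The penalty parameter $\lambda\ge0$ may be zero, except in Section 4.1.

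A *rotation* is any orthogonal map $O$ with $O\mathbb 1=\mathbb 1$, and $OQ$ is the image of $Q$ under $O$. A rotation changes neither $\Phi(w^u,Q)$ nor $\inf_v\Phi(v,Q)$.

We use the Kantorovich distance $d_2(Q,Q')=\inf(\mathbb E\|X^Q-X^{Q'}\|^2)^{1/2}$, where the infimum is over couplings. We also use the smaller distance
$$\bar d_2(Q,Q')=\sup_{e\in H,\ \|e\|=1}d_2\big(\Pi_{\operatorname{span}(\mathbb 1,e)}Q,\ \Pi_{\operatorname{span}(\mathbb 1,e)}Q'\big),$$
which compares the joint losses of $w^u$ and one other portfolio at a time.

A *model path* consists of a filtration $(\mathcal G_t)$, $\mathcal G_{t-1}$-measurable random models $Q_t$, and $\mathcal G_t$-measurable losses $X_t$ whose conditional law given $\mathcal G_{t-1}$ is $Q_t$. The path has *drift* $\delta$ if
$$\mathbb E\,d_2(Q_s,Q_t)^2\le\delta^2|t-s|\qquad\text{for all }s,t. \tag{1}$$
Thus the model moves no faster than a random walk with steps of size $\delta$.

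The investor observes only the losses. A *strategy* is any sequence of measurable maps $w_t=w_t(X_1,\dots,X_{t-1})$. For an ambiguity set $\mathcal Q$, define
$$V(\delta)=\inf_{\text{strategies}}\ \sup_{\text{paths}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\operatorname{reg}(w_t,Q_t),\qquad \Delta=\sup_{Q\in\mathcal Q}\operatorname{reg}(w^u,Q), \tag{2}$$
where the paths take values in $\mathcal Q$ and satisfy (1). We always have $V(\delta)\le\Delta$. Equality means that $1/N$ is minimax.

**Definition.** Let $\sigma>0$ and $K\ge1$. A model is *$(\sigma,K)$-regular* if, with the convention $0/0=0$,

- (R1) $\mathbb E\langle e,\xi\rangle^2\le\sigma^2$ for every unit vector $e\in H$;
- (R2) $\mathbb E\big[\langle e,\xi\rangle^2/\|\Pi_F\xi\|^2\big]\le K/N$ for every subspace $F\subset H$ with $\dim F\ge N/3$ and every unit vector $e\in F$.

Neither condition restricts $y$ or its dependence on $\xi$, so any common factor with equal loadings is allowed. A pervasive factor with dispersed loadings makes $\sigma$ grow with $N$, and our bounds then lose their force. Condition (R2) follows from idiosyncratic noise.

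**Lemma 1.** *Let $P$ satisfy (R1). Suppose that under $P$ the vector $\xi$ is distributed as $\Pi_H(A+\epsilon)$, where $\epsilon$ is independent of $A$ and has independent centered coordinates with $\mathbb E\epsilon_i^2\ge\sigma_0^2>0$ and $\mathbb E\epsilon_i^4\le b^2\sigma_0^4$. Then every model in $\mathcal B_\kappa(P)=\{Q:d_2(P,Q)\le\kappa\}$ is $(\sigma+\kappa,K)$-regular, with $K=48(\sigma+\kappa)^2/\sigma_0^2+96b^2$.*

*Proof.* Condition (R1) follows from the triangle inequality. For (R2), condition on $A=a$ and put $q=\|\Pi_F(a+\epsilon)\|^2$. Then $\mathbb Eq\ge\|\Pi_Fa\|^2+\sigma_0^2\dim F$. Bounding the linear and quadratic terms in $\epsilon$ separately, and using $b\ge1$, gives
$$\operatorname{Var}q\le 8b\sigma_0^2\|\Pi_Fa\|^2+4b^2\sigma_0^4\dim F\le8b^2\sigma_0^2\,\mathbb Eq .$$
By Chebyshev's inequality, $q<\sigma_0^2N/6$ has probability at most $96b^2/N$.

Under an optimal coupling, $\|X^Q-X^P\|^2>\sigma_0^2N/24$ has probability at most $24\kappa^2/(\sigma_0^2N)$. Outside these two events, $\|\Pi_FX^Q\|^2\ge\sigma_0^2N/24$. On them, the ratio in (R2) is at most one. Adding the three contributions proves the claim. $\square$

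## 3. The uniform investment strategy as a minimax strategy

By convexity, a strategy can improve on $w^u$ only by predicting one vector, a subgradient of the objective at $w^u$. We therefore rotate the market so that this vector always has conditional mean zero.

Each observation reveals the rotation in a few more directions, and we move the subgradient away from them. On its own, this would exhaust the space within $O(N)$ periods. We therefore also blend in a fresh random rotation, gradually enough to keep the drift small. Below, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, and $C=1100$ is not optimized.

**Proposition 1.** *Let $N\ge100$, let $P$ be $(\sigma,K)$-regular, and let $G\subset H$ be a subspace of dimension $1\le k\le N/4$. Let $X^P_t=y_t\mathbb 1+\xi^P_t$, $t\ge1$, be independent with law $P$. There are random rotations $O_1=I,O_2,\dots$, with $O_t$ a function of $X^P_1,\dots,X^P_{t-1}$ and of independent auxiliary randomness, such that*
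$$\mathbb E\|O_{t+1}-O_t\|_F^2\le\frac{CkK}N,\qquad \mathbb E\|O_t-O_s\|_{op}^2\le\frac{CkK}N|t-s|. \tag{3}$$
*Moreover, with $X_t=O_tX^P_t$,*
$$\mathbb E\big[O_tg\ \big|\ X_1,\dots,X_{t-1},\,(X^P_s)_{s\ge1}\big]=0\qquad\text{for all }g\in G,\ t>N/12. \tag{4}$$

*Proof.* Fix a subspace $H_0$ with $G\subset H_0\subset H$ and even dimension $n\in\{N-2,N-1\}$. We construct the rotations on $H_0$ and extend them by the identity. Orthogonal complements are taken in $H_0$. Put $L=\lfloor n/12\rfloor$, so that $N/14\le L\le N/12$.

A *complex structure* is an orthogonal map $J$ of $H_0$ with $J^2=-I$. The maps $e^{\alpha J}=\cos\alpha\,I+\sin\alpha\,J$ are then orthogonal, and $\|e^{\alpha J}-e^{\alpha'J}\|_{op}\le|\alpha-\alpha'|$. Let $J_1,J_2,\dots$ be independent, uniformly distributed complex structures (see the Appendix), and put $J_0=I$.

*Step 1: an elementary operation.* We maintain an orthogonal map $W$ and a subspace $S$ with
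$$WG\perp S. \tag{5}$$
To *adjoin* a vector $q$, do nothing if $q\in S$. Otherwise let $v$ be the normalized projection of $q$ onto $S^\perp$, and write
$$v=\sin\omega\;e+\cos\omega\;e',\qquad \omega\in[0,\pi/2],$$
with unit vectors $e\in WG$ and $e'\perp WG+S$. When these are not unique, choose them by a fixed measurable rule. Let $R$ be the rotation of the plane $\operatorname{span}(e,e')$ with $Re=\cos\omega\,e-\sin\omega\,e'$. Replace $W$ by $RW$ and $S$ by $S+\mathbb Rv$.

Since $Re\perp v$, property (5) is preserved. The space $WG+S$ grows by $\mathbb Re'$.

*Step 2: the construction.* Epoch $j\ge0$ consists of the periods $t=jL+i+1$ with $0\le i<L$. Besides $W$ and $S$, we maintain a subspace $S'\subset S$. Initially $W=I$ and $S=S'=\{0\}$. Let $W_t$ be the value of $W$ at the start of period $t$, and set
$$O_t=e^{\alpha_iJ_{j+1}}J_jW_t,\qquad\alpha_i=\frac{\pi i}{2L}. \tag{6}$$
At the end of period $t$, put $\eta=W_t\Pi_{H_0}\xi^P_t$ and adjoin, in this order,
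$$\eta,\qquad J_j\eta,\qquad J_{j+1}J_j\eta,\qquad J_jJ_{j+1}J_j\eta. \tag{7}$$
Add the second and third of these vectors to $S'$. After each period, $S$ is invariant under $J_j$ and $S'$ is invariant under $J_{j+1}$.

At the end of epoch $j$, replace $(W,S,S')$ by $(J_jW,S',\{0\})$. This preserves (5), because $J_jWG\perp J_jS=S\supset S'$. It also makes (6) at the start of epoch $j+1$ agree with the formula of epoch $j$ at $i=L$.

At all times $\dim S\le2L+4L\le n/2$. Hence $\dim S^\perp\ge N/3$, and the vector $e'$ of Step 1 exists.

*Step 3: proof of (4).* Fix $j\ge1$. Condition on all $X^P_s$ and on all $J_l$ with $l\ne j$. Until the end of epoch $j$, the updates use $J_j$ only by applying it to vectors that are already determined. These queries are $J_{j-1}\eta$ in epoch $j-1$, and $\eta$ and $J_{j+1}J_j\eta$ in epoch $j$. At the start of any period $t$ of epoch $j$, the queries and their answers span $S$.

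The answers determine $W_t$. By (6), they also determine $X_1,\dots,X_{t-1}$. For $g\in G$ we have $W_tg\perp S$, so Lemma 5 in the Appendix shows that $J_jW_tg$ has conditional mean zero given the answers. Applying $e^{\alpha_iJ_{j+1}}$ and the tower property gives (4).

*Step 4: the angles are small.* Each adjunction has $\sin^2\omega=\|\Pi_{WG}v\|^2$. We set $\omega=0$ when nothing is adjoined.

For the first vector in (7), let $F=W_t^{-1}S^\perp$. This subspace contains $G$ and is independent of $\xi^P_t$. We have $\sin^2\omega=\|\Pi_G\xi^P_t\|^2/\|\Pi_F\xi^P_t\|^2$, so (R2) gives $\mathbb E\sin^2\omega\le kK/N$.

For each of the other three vectors, if anything is adjoined, then $v$ is uniform on the unit sphere of the current $S^\perp$, conditionally on the current $W$ and $S$.

- The second and fourth vectors add nothing in epoch $0$, or when the preceding vector added nothing. Otherwise $v=J_jv_0$, where $v_0$ is the unit vector adjoined just before. Lemma 5 applies with the conditioning of Step 3.
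- For the third vector, condition on all $X^P_s$, on all $J_l$ with $l\ne j+1$, and on the earlier answers of $J_{j+1}$. Those answers and their queries span $S'$. If $J_j\eta\in S'$, nothing is adjoined. Otherwise let $v_0$ be the normalized projection of $J_j\eta$ onto $S'^\perp$. By Lemma 5, $J_{j+1}v_0$ is uniform on the sphere of $(S'+\mathbb Rv_0)^\perp$. The current $S$ contains $S'+\mathbb Rv_0$, and $v$ is the normalized projection of $J_{j+1}v_0$ onto $S^\perp$. It is therefore uniform.

In these three cases, $\mathbb E\sin^2\omega\le 3k/N$. The expected sum of $\sin^2\omega$ over one period is thus at most $10kK/N$.

*Step 5: proof of (3).* Let $s<t$ lie in one epoch, allowing the endpoint $i=L$. Let $U$ be a partial product of the rotations $R$ applied from period $s$ on. By induction, $U$ is the identity on the complement of the current $WG+S$. The next vector $e'$ therefore satisfies $Ue'=U^\top e'=e'$, and
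$$\operatorname{tr}(RU)-\operatorname{tr}U=(\cos\omega-1)(\langle e,Ue\rangle+1)\ge-2\sin^2\omega .$$
Since $\|U-I\|_F^2=2(n-\operatorname{tr}U)$, Step 4 yields
$$\mathbb E\|W_t-W_s\|_F^2\le40kK(t-s)/N.$$
By (6),
$$\|O_t-O_s\|_{op}\le\frac{\pi(t-s)}{2L}+\|W_t-W_s\|_F,\qquad\|O_{s+1}-O_s\|_F\le\frac{\pi\sqrt n}{2L}+\|W_{s+1}-W_s\|_F .$$
This proves the first bound in (3). It also proves the second within an epoch, with constant $150$. An interval of length at most $L$ meets at most two epochs, which at most doubles the constant. For $t-s>L$, use $\|O_t-O_s\|_{op}^2\le4\le56(t-s)/N$. $\square$

The first main result is now a consequence of convexity.

**Theorem 1.** *Let $N\ge100$ and let $P$ be $(\sigma,K)$-regular.*

*(a) For every convex, law invariant $\mathcal R$ and every $\lambda\ge0$, there is a model path of rotated copies $Q_t$ of $P$, with $Q_1=P$ and*
$$\mathbb E\,d_2(Q_t,Q_{t+1})^2\le\frac{CK\sigma^2}N,\qquad\mathbb E\,\bar d_2(Q_s,Q_t)^2\le\frac{CK\sigma^2}N|t-s|, \tag{8}$$
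*such that for every strategy and every $t>N/12$,*
$$\mathbb E\big[\Phi(w_t,Q_t)\mid X_1,\dots,X_{t-1}\big]\ge\Phi(w^u,P)=\Phi(w^u,Q_t). \tag{9}$$

*(b) Suppose that, under $P$, $\mathbb E[\xi\mid y]$ takes values in a subspace of dimension $1\le k\le N/4$. Then there is a path of rotated copies of $P$ that starts at $P$, satisfies (8) with $kK$ in place of $K$, and has the following property. For every bounded strategy, all $N/12<t_1\le t_2$ and every concave $u:\mathbb R\to\mathbb R$,*
$$\mathbb E\,u\Big(\prod_{t=t_1}^{t_2}(1-\langle w_t,X_t\rangle)\Big)\le\mathbb E\,u\Big(\prod_{t=t_1}^{t_2}(1-\langle w^u,X_t\rangle)\Big).$$

*Proof.* In both parts we take $Q_t=O_tP$ from Proposition 1, with $\mathcal G_t$ generated by all $J_j$ and by $X^P_1,\dots,X^P_t$. Coupling $OX^P$ with $O'X^P$ and using (R1) gives
$$d_2(OP,O'P)\le\sigma\|O-O'\|_F,\qquad\bar d_2(OP,O'P)\le\sigma\|O-O'\|_{op}. \tag{10}$$
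Hence (8) follows from (3).

(a) Let $g\in H$ be a subgradient at $0$ of the finite convex function $h\mapsto\Phi(w^u+h,P)$. Let $G$ be a line through the origin containing $g$. Then
$$\Phi(w^u+h,O_tP)=\Phi(w^u+O_t^\top h,P)\ge\Phi(w^u,P)+\langle h,O_tg\rangle .$$
Put $h=w_t-w^u$ and use (4).

(b) Let $G$ be the given subspace, and write $\mu(y)=\mathbb E[\xi\mid y]$. Let $\mathcal F_{t-1}$ be generated by $X_1,\dots,X_{t-1}$ and the whole sequence $(y_s)$. Conditioning first on $\mathcal G_{t-1}$ and $(y_s)$, and then using (4), we get
$$\mathbb E[O_t\xi^P_t\mid\mathcal F_{t-1}]=\mathbb E[O_t\mu(y_t)\mid\mathcal F_{t-1}]=0 .$$
Thus $\mathbb E[1-\langle w_t,X_t\rangle\mid\mathcal F_{t-1}]=1-y_t$. The first product is integrable because the norms $\|X_t\|=\|X_t^P\|$ are independent. By iteration, its conditional expectation given $(y_s)$ is $\prod_t(1-y_t)$. Jensen's inequality finishes the proof. $\square$

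In part (b) a single path serves all risk averse expected utility maximizers and all horizons. Its hypothesis holds with $k\le2$ for elliptical models, where $\mathbb E[\xi\mid y]$ is affine in $y$. In both parts the regret of $1/N$ stays at its initial value, so better portfolios exist in every period if they exist under $P$.

Pflug et al. (2012) note that their argument does not cover the Kullback–Leibler divergence. The steps in Theorem 1(a) are small in that sense too, provided $P$ is a convolution with $\mathcal N(0,\sigma_0^2I)$. Joint convexity of the divergence gives $\mathrm{KL}(OP\,\|\,O'P)\le\sigma^2\|O-O'\|_F^2/(2\sigma_0^2)$, so consecutive models have expected divergence $O(1/N)$.

We turn to the minimax problem (2), where the full distance $d_2$ is constrained at all lags.

**Theorem 2.** *Let $N\ge100$. Let $\mathcal Q$ be a set of $(\sigma,K)$-regular models that is closed under rotations and mixtures. Let $\mathcal R$ be convex and law invariant, $\lambda\ge0$ and $\Delta<\infty$. Then*
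$$V(\delta)=\Delta\qquad\text{whenever}\qquad\delta\ge\sigma\sqrt{2CK/N}.$$

*Proof.* We may assume $\Delta>0$. For $0<\varepsilon<\Delta$, choose $Q\in\mathcal Q$ and $h\in H$ with $\Phi(w^u,Q)-\Phi(w^u+h,Q)\ge\Delta-\varepsilon$. Put $e=h/\|h\|$. Let $P\in\mathcal Q$ be the Haar average of $OQ$ over the rotations that fix $e$. The losses of $w^u$ and $w^u+h$ have the same laws under $P$ as under $Q$. Hence $\operatorname{reg}(w^u,P)\ge\Delta-\varepsilon$.

Given rotations $O$ and $O'$, let $R$ be a plane rotation in $H$ that takes $Oe$ to $O'e$. Since $O'^{-1}RO$ fixes $e$, we have $O'P=ROP$. By (10),
$$d_2(OP,O'P)^2\le\sigma^2\|R-I\|_F^2=2\sigma^2\|Oe-O'e\|^2\le2\sigma^2\|O-O'\|_{op}^2 .$$
By (3), the path of Theorem 1(a) for $P$ satisfies (1). By (9), every strategy has expected regret at least $\Delta-\varepsilon$ in each period $t>N/12$. $\square$

## 4. The critical drift

We now take $\mathcal Q=\mathcal B_\kappa(P_N)$, where $P_N$ is the law of
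$$Y\mathbb 1+\sigma Z .$$
Here $Z$ is standard normal on $H$, and $Y\in L^2$ is an independent factor. The numbers $\kappa,\sigma>0$ and the law of $Y$ do not depend on $N$. No parametric restriction is placed on the other models in the ball. By Lemma 1, Theorem 2 applies to this set.

We call a path *mean reverting* with drift $\delta<\sqrt2\,\kappa$ if
$$\mathbb E\,d_2(Q_s,Q_t)^2\le2\kappa^2\big(1-\varphi^{|t-s|}\big),\qquad\varphi=1-\frac{\delta^2}{2\kappa^2}. \tag{11}$$
The right side is the mean square increment of a stationary first order autoregression with total variance $\kappa^2$ and step size $\delta$. Condition (11) implies (1). We write $V^\circ(\delta)\le V(\delta)$ for the value of (2) over mean reverting paths.

For a function $f$ with $\mathbb Ef(Y)^2=1$ and for $\theta\in H$, let $Q^\theta$ be the law of $Y\mathbb 1+\sigma Z+f(Y)\theta$. Then $Q^0=P_N$ and $d_2(Q^\theta,Q^{\theta'})\le\|\theta-\theta'\|$.

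### 4.1. Large markets

We let $N\to\infty$ under two assumptions.

- (A1) $\mathcal R$ is Lipschitz on $L^2$ and *smooth at $Y$*. The latter means that for some function $\psi$ with $0<\|\psi(Y)\|_{L^2}<\infty$,
$$\mathcal R(Y+A)-\mathcal R(Y+B)=\mathbb E[\psi(Y)(A-B)]+o(\|A-B\|_{L^2})$$
as $A,B\to0$ in $L^2$, uniformly over their joint laws with $Y$.
- (A2) $\lambda=\lambda_N\to\infty$, arbitrarily slowly.

Assumption (A2) describes a diversified investor, since it makes the sum of squared optimal weights tend to zero. Assumption (A1) holds for both functionals studied by Pflug et al. (2012).

**Example 1** (Markowitz functional). The functional $\mathbb EX+\gamma\sqrt{\operatorname{Var}X}$ is Lipschitz, and it is continuously differentiable near any nonconstant $Y$. It satisfies (A1) with $\psi(Y)=1+\gamma(Y-\mathbb EY)/\sqrt{\operatorname{Var}Y}$.

**Example 2** (Conditional Value-at-Risk). Let $Y$ have no atoms and let $0<\alpha<1$. A subgradient of $\mathrm{CVaR}_\alpha$ at $Y+A$ is $(1-\alpha)^{-1}$ times the indicator of an upper tail event of $Y+A$ of probability $1-\alpha$. As $A\to0$, it converges in $L^2$ to $\psi(Y)=(1-\alpha)^{-1}1_{\{Y>F_Y^{-1}(\alpha)\}}$. The subgradient inequalities at $Y+A$ and $Y+B$ then give (A1).

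Dividing $\mathcal R$ and $\lambda$ by a constant, we assume in the proofs that $\|\psi(Y)\|_{L^2}=1$. Let $\Lambda\ge1$ be a Lipschitz constant of $\mathcal R$, and put $M=2\Lambda(\sigma+\kappa)$. Given $\varepsilon>0$, choose a bounded Lipschitz function $f$ with $\mathbb Ef(Y)^2=1$ and $\|f(Y)-\psi(Y)\|_{L^2}\le\varepsilon$. Define
$$g(Q)=\mathbb E_Q[f(y)\xi],\qquad w(m)=w^u-\frac m{2\lambda}\quad(m\in H).$$
Note that $g(Q^\theta)=\theta$. The next lemma reduces investing to forecasting $g(Q_t)$.

**Lemma 2.** *Under (A1) and (A2) there are numbers $\gamma_N\to1$ such that, uniformly over $Q,Q'\in\mathcal B_\kappa(P_N)$:*

*(i) If $\|m\|>M$, then $\Phi(w(m),Q)>\Phi(w^u,Q)$. If $\|m\|\le M$, then*
$$\big|4\lambda\operatorname{reg}(w(m),Q)-\|m-g(Q)\|^2\big|\le4M(\sigma+\kappa)\varepsilon+o(1).$$

*(ii) $\|g(Q)-g(Q')\|\le\gamma_N\bar d_2(Q,Q')$. In particular, $\|g(Q)\|\le\gamma_N\kappa$.*

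*(iii) $\mathbb E_Q\|f(y)\xi\|^2\le\gamma_N^2\sigma^2N$.*

*Proof.* Couple $Q$ optimally with $P_N$. Then $\|y-Y\|_{L^2}\le\kappa/\sqrt N$, so $\|f(y)-f(Y)\|_{L^2}=o(1)$. Also $\|\langle h,\xi\rangle\|_{L^2}\le(\sigma+\kappa)\|h\|$ for $h\in H$.

(i) The first claim follows from
$$\Phi(w^u+h,Q)-\Phi(w^u,Q)\ge\lambda\|h\|^2-\Lambda(\sigma+\kappa)\|h\|.$$
For $\|m\|\le M$, put $h=-m/(2\lambda)$. Applying (A1) with $B=y-Y$ and $A=B+\langle h,\xi\rangle$ gives
$$|\mathcal R(y+\langle h,\xi\rangle)-\mathcal R(y)-\langle h,g(Q)\rangle|\le(\varepsilon+o(1))(\sigma+\kappa)\|h\| .$$
Hence $4\lambda(\Phi(w(m),Q)-\Phi(w^u,Q))$ differs from $\|m-g(Q)\|^2-\|g(Q)\|^2$ by at most $2M(\sigma+\kappa)\varepsilon+o(1)$. For large $N$ we have $\|g(Q)\|\le(1+o(1))(\sigma+\kappa)\le M$. Subtracting the minimum over $\|m\|\le M$ proves the second claim.

(ii) For a unit vector $e\in H$, couple the projections of $Q$ and $Q'$ onto $\operatorname{span}(\mathbb 1,e)$ optimally. Then
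$$\begin{aligned}\langle e,g(Q)-g(Q')\rangle&=\mathbb E\big[f(y)(\langle e,\xi\rangle-\langle e,\xi'\rangle)\big]+\mathbb E\big[(f(y)-f(y'))\langle e,\xi'\rangle\big]\\&\le\Big(1+o(1)+\frac{\operatorname{Lip}(f)(\sigma+\kappa)}{\sqrt N}\Big)\bar d_2(Q,Q').\end{aligned}$$
The bound on $\|g(Q)\|$ follows from $g(P_N)=0$.

(iii) The variable $\|\xi\|-\sigma\sqrt{N-1}$ has $L^2$ norm at most $\sqrt2\sigma+\kappa$. The claim follows because $f$ is bounded and $\|f(y)\|_{L^2}\to1$. $\square$

For the upper bounds we use rolling means and exponential smoothing. For forecasts $m_t$ of vectors $g_t$, write $\operatorname{err}=\limsup_T\frac1T\sum_{t\le T}\mathbb E\|m_t-g_t\|^2$.

**Lemma 3.** *Let $U_t\in H$ be adapted and put $g_t=\mathbb E[U_t\mid\mathcal G_{t-1}]$. Assume $\|g_t\|\le\kappa$ and $\mathbb E\|U_t-g_t\|^2\le\tau^2$. Each bound below is achieved by a linear function of $U_1,\dots,U_{t-1}$ whose coefficients depend only on the stated constants.*

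*(a) Suppose $\mathbb E\|g_t-g_s\|^2\le\delta^2|t-s|$. Then one can achieve $\operatorname{err}\le4\delta\tau+4\delta^2$. For every integer $\ell\ge1$ with $D=\kappa^2-\delta\tau-\delta^2\ell/2>0$, one can also achieve*
$$\operatorname{err}\le\kappa^2-\frac{D^2}{2\kappa^2+2\tau^2/\ell}.$$

*(b) Suppose $\mathbb E\|g_t-g_s\|^2\le2\kappa^2(1-\varphi^{|t-s|})$, where $0<\varphi<1$ and $\varphi\kappa>\tau\sqrt{1-\varphi^2}$. Then one can achieve*
$$\operatorname{err}\le\kappa^2-\big(\varphi\kappa-\tau\sqrt{1-\varphi^2}\big)^2 .$$

*Proof.* The errors $\epsilon_t=U_t-g_t$ are martingale differences. They may be correlated with later values of $g$.

(a) Let bars denote means over the periods $t-\ell,\dots,t-1$. By the triangle inequality, $\|g_t-\bar U_t\|_{L^2}\le\delta\sqrt\ell+\tau/\sqrt\ell$. Taking $\ell=\lceil\tau/\delta\rceil$ gives the first bound.

For the second bound, $g_{t-\ell}$ is uncorrelated with $\bar\epsilon_t$, so
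$$\mathbb E\langle g_t,\bar\epsilon_t\rangle=\mathbb E\langle g_t-g_{t-\ell},\bar\epsilon_t\rangle\ge-\delta\tau .$$
For $1\le j\le\ell$ we have $2\mathbb E\langle g_t,g_{t-j}\rangle\ge\mathbb E\|g_t\|^2+\mathbb E\|g_{t-j}\|^2-\delta^2\ell$. Finally, $\mathbb E\|\bar U_t\|^2\le B:=2\kappa^2+2\tau^2/\ell$. For $m_t=c\bar U_t$ with $0\le c\le1/2$, averaging over $t$ yields
$$\operatorname{err}\le(1-2c)\kappa^2+2c(\delta\tau+\delta^2\ell/2)+c^2B=\kappa^2-2cD+c^2B .$$
Take $c=D/B$, which is at most $1/2$.

(b) Put $A=\varphi+\kappa\sqrt{1-\varphi^2}/\tau$ and $\beta=1/A$. The hypothesis says that $\beta<\varphi$. Let
$$m_t=(\varphi-\beta)\sum_{j=1}^{t-1}\beta^{j-1}U_{t-j},$$
and let $\tilde g_t$ be the same sum with $g$ in place of $U$. Then $\mathbb E\|m_t-\tilde g_t\|^2\le(\varphi-\beta)^2\tau^2/(1-\beta^2)$.

Pass to a sequence of horizons along which the limit superior is attained and the time averages of $\mathbb E\langle g_t,g_{t+j}\rangle$ converge for every $j\ge0$. Call the limits $c_j=c_{-j}$. They satisfy $c_0\le\kappa^2$ and $c_0-c_j\le\kappa^2(1-\varphi^{|j|})$.

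The time average of $\mathbb E\|g_t-\tilde g_t\|^2$ tends to $\sum_{j\in\mathbb Z}a_jc_j$, where the $a_j$ are the Fourier coefficients of $|1-\varphi e^{i\omega}|^2/|1-\beta e^{i\omega}|^2$. We have $\sum_ja_j\ge0$ and
$$a_j=-\frac{(\varphi-\beta)(1-\varphi\beta)}{1-\beta^2}\beta^{|j|-1}\le0\qquad(j\ne0).$$
Consequently,
$$\sum_ja_jc_j=c_0\sum_ja_j+\sum_{j\ne0}|a_j|(c_0-c_j)\le\kappa^2\sum_ja_j\varphi^{|j|}=\frac{\kappa^2(1-\varphi^2)}{1-\beta^2}.$$
The triangle inequality now gives
$$\operatorname{err}\le\frac{\tau^2(A-\beta)^2}{1-\beta^2}=\tau^2(A^2-1)=\kappa^2-\big(\varphi\kappa-\tau\sqrt{1-\varphi^2}\big)^2.\qquad\square$$

The matching lower bound comes from a model that moves against the most recent noise.

**Lemma 4.** *Let $f$ be bounded with $\mathbb Ef(Y)^2=1$, and let $\delta_N\sigma\sqrt N/\kappa^2\to x\in(0,1)$. For every $\varepsilon'>0$ and all large $N$, there is a mean reverting path in $\mathcal B_\kappa(P_N)$ with drift $\delta_N$ on which every forecast of $g(Q_t)$ from $X_1,\dots,X_{t-1}$ has $\operatorname{err}\ge\kappa^2(2x-x^2)-\varepsilon'$.*

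*Proof.* Choose units with $\sigma=1$ and put $n=N-1$. For $\varphi$ as in (11), we have $n(1-\varphi)\to a:=x^2\kappa^2/2$. Fix $b,c>0$ with $b^2+c^2<2a\kappa^2=x^2\kappa^4$.

For $t\in\mathbb Z$, take independent copies $Y_t$ of $Y$ and $Z_t,Z'_t$ of $Z$. Let $(\mathcal G_t)$ be their natural filtration and put $\zeta_t=f(Y_t)$. Let $\theta_t$ be the stationary solution of
$$\theta_{t+1}=\varphi\theta_t-\frac bn\zeta_tZ_t+\frac cnZ'_t .$$
Then $\mathbb E\|\theta_t\|^2\to(b^2+c^2)/(2a)<\kappa^2$, and the autocorrelation at lag $j$ is $\varphi^j$.

Let $\hat\theta_t$ be the projection of $\theta_t$ onto the ball of radius $\kappa$. Set $Q_t=Q^{\hat\theta_t}$ and $X_t=Y_t\mathbb 1+Z_t+\zeta_t\hat\theta_t$. Since the projection is a contraction, (11) holds for large $N$.

The projection is rarely active. Given $(Y_s)$, the vector $\theta_t$ is centered normal with covariance $(v_t/n)I$, where
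$$v_t=\frac1n\sum_{j\ge0}\varphi^{2j}(b^2\zeta_{t-1-j}^2+c^2)$$
is uniformly bounded. Hoeffding's inequality for $v_t$ and the chi-square tail bound show that $\mathbb P(\|\theta_t\|>\kappa)$ is exponentially small in $n$. Also, $\mathbb E\|\theta_t\|^4$ is bounded.

Fix an integer $u\ge1$. For $t>un$, put $t_0=t-un$. In terms of the unprojected observations $\tilde\xi_s=Z_s+\zeta_s\theta_s$, the recursion reads
$$\theta_{s+1}=\Big(\varphi+\frac{b\zeta_s^2}n\Big)\theta_s-\frac bn\zeta_s\tilde\xi_s+\frac cnZ'_s .$$
Condition on $\mathcal G_{t_0-1}$, on the whole sequence of factors, and on $\tilde\xi_{t_0},\dots,\tilde\xi_{s-1}$. By the Kalman recursion, $\theta_s$ is conditionally normal with covariance $(p_s/n)I$, where $p_{t_0}=0$ and
$$p_{s+1}=\Big(\varphi+\frac{b\zeta_s^2}n\Big)^2\frac{p_s}{1+\zeta_s^2p_s/n}+\frac{c^2}n .$$
Since $f$ is bounded, $p_s$ is bounded on $t_0\le s\le t$, uniformly in $n$. Thus
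$$p_{s+1}-p_s=\frac1n\big(c^2+2(b\zeta_s^2-a)p_s-\zeta_s^2p_s^2\big)+o(1/n).$$
Replacing $\zeta_s^2$ by its mean $1$ changes the partial sums by a martingale of variance $O(1/n)$. By the inequalities of Doob and Gronwall, $\mathbb Ep_t\to p(u)$, where
$$p'=c^2+2(b-a)p-p^2,\qquad p(0)=0.$$

Let $m_t$ be any forecast of $g(Q_t)=\hat\theta_t$. We may assume $\|m_t\|\le\kappa$. Let $\tilde m_t$ be the same function of the data, with the observations from $t_0$ on replaced by their unprojected versions. Except on an event of exponentially small probability, $\tilde m_t=m_t$ and $\theta_t=\hat\theta_t$. Hence, uniformly in $t$ and in the forecast,
$$\mathbb E\|m_t-\hat\theta_t\|^2\ge\mathbb E\|\tilde m_t-\theta_t\|^2-o(1)\ge p(u)-o(1).$$
As $u\to\infty$, $p(u)$ tends to $b-a+\sqrt{(b-a)^2+c^2}\ge2(b-a)$. Choosing $b$ close to $x\kappa^2$, $c$ small and $u$ large proves the claim. $\square$

**Theorem 3.** *Let $\mathcal Q=\mathcal B_\kappa(P_N)$ and assume (A1) and (A2). Put*
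$$\delta_N^*=\frac{\kappa^2}{\sigma\sqrt N},$$
*and suppose $\delta_N/\delta^*_N\to x\in(0,\infty)$. Then $4\lambda_N\Delta\to\kappa^2\|\psi(Y)\|_{L^2}^2$, and the following hold.*

*(a) If $x\ge1$, then $V(\delta_N)/\Delta\to1$. If $x<1$, then*
$$\limsup_{N\to\infty}\frac{V(\delta_N)}\Delta\le\min\Big\{4x,\ 1-\frac{(1-x)^3}8\Big\}<1 .$$

*(b) For mean reverting paths,*
$$\lim_{N\to\infty}\frac{V^\circ(\delta_N)}\Delta=1-(1-x)_+^2 .$$

*Proof.* In each step we let $N\to\infty$ and then $\varepsilon\to0$. The limit of $4\lambda_N\Delta$ follows from Lemma 2(i) and (ii) with $m=0$, together with $g(Q^\theta)=\theta$.

Let $x<1$. By Lemma 2(ii) and (iii), Lemma 3 applies on every admissible path to $U_t=f(y_t)\xi_t/\gamma_N$, with $\tau=\sigma\sqrt N$. Project its forecasts $m_t$ onto the ball of radius $\kappa$, which does not increase the error, and invest in $w(m_t)$. By Lemma 2(i), the bounds on the error become bounds on $4\lambda_N$ times the regret.

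We have $\delta_N\tau\to x\kappa^2$, which gives the bound $4x$. For $\ell=\lfloor(1-x)\kappa^2/\delta_N^2\rfloor$,
$$\frac{D^2}{2\kappa^2+2\tau^2/\ell}\to\frac{\kappa^2(1-x)^3}{8(1-x+x^2)}\ge\frac{\kappa^2(1-x)^3}8 ,$$
which gives the other bound in (a). Since $\varphi\kappa-\tau\sqrt{1-\varphi^2}\to\kappa(1-x)$, Lemma 3(b) gives the upper bound in (b).

For the lower bound, the first claim of Lemma 2(i) lets us restrict attention to strategies $w(m_t)$ with $\|m_t\|\le M$. The second claim and Lemma 4 give $\liminf V^\circ(\delta_N)/\Delta\ge2x-x^2$. This proves (b) for $x<1$.

Finally, $V^\circ$ is nondecreasing in $\delta$, and $V^\circ\le V\le\Delta$. Comparing with drifts $x'\delta_N^*$ and letting $x'\uparrow1$ proves both statements for $x\ge1$. $\square$

The risk functional affects the size of the regret through $\|\psi(Y)\|_{L^2}$, the subgradient norm that also appears in Pflug et al. (2012). It does not affect the critical drift.

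The same argument shows that, under (A1) and (A2), the order $N^{-1/2}$ in the second bound of (8) is sharp for individual markets whenever $\|\mathbb E[\psi(y)\xi]\|$ stays away from zero.

**Corollary 1.** *Assume (A1) and (A2). Let $P'_N$ be any models that satisfy (R1) with a fixed $\sigma$ and under which $y$ has the law of $Y$. If $\delta_N\sqrt N\to0$, there are strategies with long run regret $o(1/\lambda_N)$ on all paths of rotated copies of $P'_N$ with $\mathbb E\,\bar d_2(Q_s,Q_t)^2\le\delta_N^2|t-s|$. The regret of $w^u$ on these paths is $(\|\mathbb E_{P'_N}[\psi(y)\xi]\|^2+o(1))/(4\lambda_N)$.*

*Proof.* Lemma 2(i) and the Lipschitz bound in Lemma 2(ii) use only (R1) and the closeness of $y$ to $Y$, so they hold for these models. Apply the first bound of Lemma 3(a), with $\sigma$ in place of $\kappa$ and with $\tau=\|f\|_\infty\sigma\sqrt N$. Then let $\varepsilon\to0$ slowly. $\square$

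### 4.2. Markets of moderate size

The constant in Section 3 is large. For the reference model $P_N$, posterior matching gives a finite-$N$ construction with the asymptotically correct constant. It needs neither (A1) nor (A2).

**Proposition 2.** *Let $N\ge4$, $\kappa^2<2\sigma^2(N-3)$ and $\mathbb Ef(Y)^2=1$. There is a mean reverting path $Q_t=Q^{\theta_t}$ with $\|\theta_t\|=\kappa$ and drift $\kappa^2/(\sigma\sqrt{N-3})$ on which*
$$\mathbb E[\Phi(w_t,Q_t)\mid X_1,\dots,X_{t-1}]\ge\Phi(w^u,Q_t)$$
*for every strategy, every $t\ge1$, every convex, law invariant $\mathcal R$ and every $\lambda\ge0$.*

*Proof.* Let $\nu$ be the uniform law on the sphere of radius $\kappa$ in $H$. Let $\nu_X$ be the posterior of $\theta\sim\nu$ after one observation $X\sim Q^\theta$. Since $\nu_X$ is absolutely continuous, there is a unique optimal map $T_X$ from $\nu_X$ to $\nu$ for the squared geodesic distance (McCann, 2001). Take $\theta_1\sim\nu$ and $\theta_{t+1}=T_{X_t}(\theta_t)$.

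By induction, $\theta_t$ has law $\nu$ and is independent of $X_1,\dots,X_{t-1}$. The function $h\mapsto\int\Phi(w^u+h,Q^\theta)\,\nu(d\theta)$ is convex and even, so it is minimal at $0$. This proves the inequality.

On a compact manifold with Ricci curvature at least $\rho>0$, the quadratic transport cost from any law to the uniform law is at most $2/\rho$ times their Kullback–Leibler divergence (Otto and Villani, 2000). Here $\rho=(N-3)/\kappa^2$. Moreover,
$$\mathbb E\,\mathrm{KL}(\nu_X\|\nu)\le\int\mathrm{KL}(Q^\theta\|P_N)\,\nu(d\theta)=\frac{\kappa^2}{2\sigma^2},$$
because the left side is the mutual information of $\theta$ and $X$. Hence $\mathbb E\|\theta_{t+1}-\theta_t\|^2\le\kappa^4/(\sigma^2(N-3))$.

By uniqueness of $T_X$, the transition kernel of the Markov chain $(\theta_t)$ commutes with rotations. Therefore $\mathbb E[\theta_{t+1}\mid\theta_t]=\varphi_0\theta_t$ for a constant $\varphi_0$, and $\mathbb E\|\theta_t-\theta_s\|^2=2\kappa^2(1-\varphi_0^{|t-s|})$. The one-step bound gives $\varphi_0\ge1-\kappa^2/(2\sigma^2(N-3))>0$, which proves (11). $\square$

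For $f=1$, the number $\kappa/\sigma$ is the information ratio of the best deviation from $1/N$ in each period. Table 1 shows the half-life of the autocorrelation of $\theta_t$ implied by the bound on $\varphi_0$. Opportunities at least this persistent can be of no use to any learning strategy.

**Table 1.** Half-life in years (rounded), for monthly observations.

| Annual information ratio | $N=10$ | $N=25$ | $N=100$ |
|---|---|---|---|
| 0.5 | 39 | 122 | 538 |
| 1.0 | 10 | 30 | 134 |

## 5. Conclusion

We studied an investor who may learn in any way from an unlimited history, while the model drifts and may react to past losses. The results add two points to the discussion of naive diversification.

1. The ambiguity set need not be large for $1/N$ to be optimal. For convex, rotation invariant sets of regular markets, a drift of order $N^{-1/2}$ per period makes it exactly minimax in regret, for every convex, law invariant risk functional.
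2. In the setting of Theorem 3, learning removes a positive fraction of the worst case regret precisely when the drift is asymptotically below $\kappa^2/(\sigma\sqrt N)$. Replacing one smooth risk functional by another does not move this threshold.

Two questions remain open. We have not determined the smallest drift at which $V(\delta)=\Delta$ holds exactly for finite $N$. We also do not know the limit of $V/\Delta$ below the threshold when mean reversion is not imposed.

## Appendix A. Adaptive queries to a random complex structure

A complex structure on a Euclidean space of even dimension is *uniformly distributed* if it has the law of $UJ^0U^\top$, where $J^0$ is a fixed complex structure and $U$ is Haar distributed on the orthogonal group.

**Lemma 5.** *Let $J$ be a uniformly distributed complex structure, independent of a $\sigma$-field $\mathcal A$. Let $q_1,\dots,q_m$ be vectors such that each $q_i$ is determined by $\mathcal A$ and the earlier answers $Jq_1,\dots,Jq_{i-1}$. Let $S$ be the span of all $q_i$ and $Jq_i$, and let $v\perp S$ be a unit vector determined by $\mathcal A$ and the answers. Then, given $\mathcal A$ and the answers, $Jv$ is uniform on the unit sphere of $(S+\mathbb Rv)^\perp$.*

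*Proof.* Let $\Gamma(S)$ be the group of orthogonal maps that fix $S$ pointwise. We show by induction on $m$ that the conditional law of $J$ is invariant under conjugation by $\Gamma(S)$. This is clear for $m=0$.

Assume it holds, and let $q$ be the next query. Conditionally, $J$ can be represented as $U\tilde JU^\top$, where $\tilde J$ is a copy of $J$ and $U$ is independent and Haar distributed on $\Gamma(S+\mathbb Rq)$. The answer is $a=U\tilde Jq$. Given $\tilde J$ and $a$, the map $U$ is uniform on the coset $\{U:U\tilde Jq=a\}$. This law is invariant under left multiplication by $\Gamma(S+\mathbb Rq+\mathbb Ra)$, which completes the induction.

Since $J^2=-I$, the space $S$ is invariant under $J$. As $J$ is orthogonal and skew-symmetric, $Jv$ is a unit vector orthogonal to $S+\mathbb Rv$. Its conditional law is invariant under $\Gamma(S+\mathbb Rv)$, which acts transitively on such vectors. $\square$
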